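# Regret in Supermodular Newsvendor and Pricing Models: Polynomial-Time Algorithms and a Dichotomy

Claude

*Autonomous unpublished manuscript*

We consider minimax regret over a type-∞ Wasserstein ball, in the maximum norm, when many decisions are coupled. Suppose that the decisions form a lattice, that the profit is a sum of supermodular terms with one uncertain parameter each, and that each parameter can be restricted to a given finite list of values. We prove that minimax regret then reduces in polynomial time to the stochastic problem with a known distribution. The reduction returns a lottery over decisions, or a single decision if the problem is concave, and its running time is polynomial in the number of digits of accuracy. It solves the multi-product price-setting newsvendor model with linear substitute demands and additive noise, as well as a Markov-modulated capacity model whose policies respond to market states. For the multi-item newsvendor model with demand and yield randomness, we classify all patterns of linear constraints. If every inequality has at most one positive and at most one negative coefficient, the model is solvable in polynomial time. Unrestricted use of any other pattern makes it NP-hard. For Wasserstein balls of any fixed finite rational order, evaluating regret is NP-hard already under precedence constraints.

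*Key words:* minimax regret; type-∞ Wasserstein distance; supermodularity; joint pricing and inventory; multi-item newsvendor; yield randomness; Hurwicz criterion

---

## 1. Introduction

The regret of a decision is the expected profit that a firm forgoes because it does not know the distribution it faces. Minimizing the largest regret over a set of plausible distributions protects the firm without requiring it to plan for the least profitable one. Perakis and Roels (2008) develop this criterion for the newsvendor model with moment information. Chen and Xie (2021) give a data-driven version with demand and yield randomness, based on the type-∞ Wasserstein distance. They close by proposing two extensions: joint pricing and inventory, and multiple items.

Both papers use the fact that the decision is a single number. The benchmark order lies either above or below the firm's order, and the two cases can be treated separately. With $n$ decisions there are $2^n$ such cases, and the difficulty is real. Evaluating regret is NP-hard for linear programs with interval costs (Averbakh and Lebedev 2005), and so is finding an optimal decision (Kasperski and Zieliński 2026). Minimax regret is also NP-hard for Markov decision processes with uncertain rewards (Xu and Mannor 2009).

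For *Wasserstein balls*, efficient exact methods have accordingly been confined to particular models. Fiechtner and Blanchet (2025) solve the single-item newsvendor model for all finite orders and settle convex quadratic losses. They also prove that evaluating regret is NP-hard for piecewise affine losses. For that class they provide a nonconvex exact formulation and a convex relaxation; see also Cho and Yang (2024). Nietert and Kuhn (2026) give an exact convex reformulation for least-squares regression. We know of no earlier polynomial-time exact method for either of the two extensions in the coupled forms studied here.

The closest general result concerns *lotteries*. Mastin et al. (2015) show that randomized minimax regret is tractable for every tractable 0–1 problem with a linear objective and interval costs. Their argument needs binary decisions, as the hardness of linear programs shows. *Supermodularity* has been used to solve worst-case problems by Iancu et al. (2013), Adibi et al. (2022), and Long et al. (2024). Regret does not fit that approach directly, because it is a difference of two supermodular functions.

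Our starting point is that the subtracted function is harmless when the uncertain parameters enter the profit additively. A type-∞ ball moves each sample within its own box, so nature's choices form a lattice. The benchmark's optimal profit is supermodular on this lattice, while the firm's profit is modular on it. The main results are as follows.

1. For supermodular models with additive uncertainty and finitely many relevant parameter values, minimax regret over lotteries reduces in polynomial time to the nominal stochastic problem (Theorem 1). The decision lattice is accessed only through a nominal solver, so it may be continuous or consist of policies.
2. We solve the multi-product price-setting newsvendor model with a known linear price response, substitutable products, and ambiguous additive noise (Theorem 2). The solution is a lottery under lost sales and a single decision under emergency replenishment. We also solve a dynamic capacity model over policies adapted to market states (Corollary 1).
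3. For the multi-item newsvendor model with demand and yield randomness, we determine exactly which patterns of linear constraints are tractable, assuming P ≠ NP (Theorems 3 and 4). Under precedence constraints and deterministic yield, the type-∞ model is a compact linear program, whereas evaluating regret for a finite rational order is NP-hard (Propositions 1 and 2).
4. In jointly supermodular models whose profit increases with the uncertain parameters, the Hurwicz decision with optimism $1/2$ has at most twice the regret of the best lottery (Proposition 3).

The algorithmic tools are established ones and are credited where they are used.

**Notations.** We write $[N]=\{1,\dots,N\}$, and $\delta_w$ is the point mass at $w$. Join and meet in a lattice are $\vee$ and $\wedge$; for vectors they are the componentwise maximum and minimum. A function $f$ is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$, and *modular* if equality always holds. A *lattice polytope* is a nonempty rational polytope given by inequalities that each have at most one positive and at most one negative coefficient. It is closed under $\vee$ and $\wedge$. All data are rational. For an additive accuracy $\varepsilon\in(0,1)$, *polynomial time* means polynomial in the binary input length and $\log(1/\varepsilon)$.

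## 2. Model, Ambiguity Set, and Decision Criteria

This section describes the class of profit functions, the Wasserstein ball, and the two criteria.

### 2.1. Model Formulation

A firm chooses $x\in\mathcal X$ and earns a bounded profit $\Pi(x,w)$ that is continuous in $w$. The uncertain vector $w$ lies in $\mathcal W=\prod_{k\in[m]}\mathcal W_k$, where each $\mathcal W_k\subset\mathbb R$ is a compact interval or a finite set. Sections 3 and 4 use the following structure.

**ASSUMPTION 1.** *The set $\mathcal X$ is a lattice and*
$$\Pi(x,w)=\pi_0(x)+\sum_{k\in[m]}\pi_k(x,w_k),$$
*where $\pi_0$ is supermodular on $\mathcal X$ and each $\pi_k$ is supermodular on $\mathcal X\times\mathcal W_k$.*

Each term may involve all the decisions, and concavity is not required. Random yield does not satisfy this assumption and is treated separately in Section 5.

### 2.2. Type-∞ Wasserstein Ball

Let $\hat w_1,\dots,\hat w_N\in\mathcal W$ be samples, and equip $\mathbb R^m$ with the norm $\max_k\kappa_k|w_k|$ for scaling factors $\kappa_k>0$. The ball $\mathcal F_\infty(\theta)$ consists of the distributions on $\mathcal W$ that can be coupled with the empirical distribution at distance at most $\theta$ almost surely. Equivalently (Bertsimas et al. 2023), its members are the mixtures $\frac1N\sum_i\mathbb P_i$ in which $\mathbb P_i$ is supported on
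$$W_i=\prod_{k\in[m]}W_{ik},\qquad W_{ik}=\{w_k\in\mathcal W_k:\kappa_k|w_k-\hat w_{ik}|\le\theta\}.$$

### 2.3. Decision Criteria

**Minimax regret criterion.** A *lottery* $\mu$ is a finitely supported distribution on $\mathcal X$, and $\Pi(\mu,w)$ denotes its mean profit. Nature knows the lottery but not its outcome. The worst-case regret is
$$\gamma(\mu)=\sup_{\mathbb P\in\mathcal F_\infty(\theta)}\ \sup_{y\in\mathcal X}\ \mathbb E_{\mathbb P}[\Pi(y,\tilde w)-\Pi(\mu,\tilde w)].$$
Exchanging the suprema gives
$$\gamma(\mu)=\sup_{y\in\mathcal X}\ \frac1N\sum_{i\in[N]}\max_{w\in W_i}\{\Pi(y,w)-\Pi(\mu,w)\}.\tag{1}$$
We write $\gamma(x)$ for the regret of a single decision and put $\gamma^*=\inf_\mu\gamma(\mu)$. A decision or lottery is *$\varepsilon$-optimal* if its regret is at most $\gamma^*+\varepsilon$.

If $\mathcal X$ is convex and $\Pi(\cdot,w)$ is concave, the mean of a lottery has no larger regret than the lottery, by Jensen's inequality. In that case $\gamma^*$ is the usual deterministic minimax regret.

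**Hurwicz criterion.** For a level of optimism $\lambda\in[0,1]$, this criterion maximizes $\lambda$ times the best expected profit over the ball plus $1-\lambda$ times the worst.

## 3. Minimax Regret Model with Supermodular Profit

The reduction needs two computational assumptions.

**ASSUMPTION 2.** *We are given finite sets $B_k\subseteq\mathcal W_k$, with $W_{ik}\cap B_k\neq\emptyset$ for all $i,k$, such that replacing every $W_{ik}$ by $W_{ik}\cap B_k$ in (1) changes the regret of no lottery.*

This holds for finite supports. It also holds if each $\pi_k(x,\cdot)$ is piecewise affine and $B_k$ contains all its breakpoints and the endpoints of the intervals $W_{ik}$.

Under Assumption 1, expected profit depends only on the marginal distributions of $\tilde w$. The *nominal problem* maximizes expected profit when these marginals are known.

**ASSUMPTION 3.** *We know a bound $M\ge1$ on all $|\pi_k|$ and have a nominal solver. Given rational distributions on $B_1,\dots,B_m$ and $\eta>0$, it returns a decision $x$ whose expected profit is within $\eta$ of the best, together with the values $\pi_0(x)$ and $\pi_k(x,b)$ for $b\in B_k$, which are rational.*

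### 3.1. Properties of Minimax Regret Model

We treat $\pi_0$ as a term whose parameter has a one-point range $B_0$. Let $E=\{(k,b):0\le k\le m,\ b\in B_k\}$. A decision is summarized by its *profit table*
$$a(x)=(\pi_k(x,b))_{(k,b)\in E}\in[-M,M]^E,$$
and $a(\mu)$ is the mean table of a lottery. Let $\Delta\subset\mathbb R^E$ be the product of the probability simplices on $B_0,\dots,B_m$. Under marginals $\beta\in\Delta$, the expected profit of $x$ is $\langle a(x),\beta\rangle$.

A *scenario* specifies where every sample is moved. The scenarios form a product of finite chains,
$$\mathcal S=\prod_{i\in[N]}\prod_{k\in[m]}(W_{ik}\cap B_k).$$
For $s\in\mathcal S$, let $\beta(s)\in\Delta$ collect the marginals of $\frac1N\sum_i\delta_{s_i}$, and let $V(s)=\sup_y\langle a(y),\beta(s)\rangle$ be the nominal optimal value.

**LEMMA 1.** *Under Assumptions 1 and 2, for every $\alpha\in\mathbb R^E$ the function*
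$$f_\alpha(s)=V(s)-\langle\alpha,\beta(s)\rangle$$
*is supermodular on $\mathcal S$. Moreover, $\gamma(\mu)=\max_{s\in\mathcal S}f_{a(\mu)}(s)$ for every lottery $\mu$.*

Evaluating $f_\alpha$ takes one nominal solve. Since that solve may be inexact, we use the following form of the classical theorem on submodular minimization (Lovász 1983, Grötschel et al. 1988).

**LEMMA 2.** *Let $f$ be supermodular on a product of finite chains of total length $D$, with $|f|\le G$ for a known $G\ge1$. Suppose that $f$ can be evaluated to any requested accuracy. Then a point whose value is within $\eta$ of the maximum can be found in oracle time polynomial in $D$ and $\log(G/\eta)$, requesting polynomially many digits per evaluation.*

Thus the regret of any given lottery can be evaluated with polynomially many nominal solves.

### 3.2. Efficient Reduction to the Nominal Problem

Minimizing regret needs a further step, because we have no description of the set of attainable profit tables. However, Lemma 1 applies to every table $\alpha$, attainable or not, and the nominal solver accepts every $\beta\in\Delta$, inside the ball or not. We can therefore search the explicit polytope
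$$Q=[-M,M]^E\times\Delta$$
and assemble a lottery from the responses. This use of two best-response oracles is in the spirit of Cox et al. (2017). The weights come from the accuracy certificates of Nemirovski et al. (2010), in the following form.

**LEMMA 3.** *Let $Q$ be a nonempty rational polytope and let $0<\eta\le G$. At every rational $q\in Q$, suppose that an oracle returns a rational vector $g$ with $|\langle g,q'-q''\rangle|\le G$ for all $q',q''\in Q$. In oracle time polynomial in the encoding length of $Q$ and $\log(G/\eta)$, one can find query points $q_t\in Q$, with answers $g_t$, and probability weights $\lambda_t$ such that*
$$\sum_t\lambda_t\langle g_t,q_t-q\rangle\le\eta\qquad\forall q\in Q.\tag{2}$$

---

**Algorithm 1:** Computing a Minimax Regret Lottery

1. **input:** scenario set $\mathcal S$, bound $M$, nominal solver, accuracy $\varepsilon$. Set $\eta=\varepsilon/3$.
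2. Run the procedure of Lemma 3 on $Q$. At each query $q_t=(\alpha_t,\beta_t)$:
   - obtain a nominal decision $x_t$ that is optimal for $\beta_t$ within $\eta$;
   - obtain a scenario $s^t$ that maximizes $f_{\alpha_t}$ within $\eta$, using Lemma 2;
   - answer with $g_t=(\beta_t-\beta(s^t),\ a(x_t)-\alpha_t)$.
3. **output:** the lottery $\mu=\sum_t\lambda_t\delta_{x_t}$.

---

**THEOREM 1.** *Under Assumptions 1–3, Algorithm 1 returns an $\varepsilon$-optimal lottery. It runs in oracle time polynomial in $N$, $|E|$, $\log M$, and $\log(1/\varepsilon)$. In particular, it runs in polynomial time whenever the nominal solver does. If $\mathcal X$ is convex and $\Pi(\cdot,w)$ is concave, then $\sum_t\lambda_tx_t$ is an $\varepsilon$-optimal decision.*

**REMARK 1.** Suppose that Assumption 2 is unavailable but each $\pi_k(x,\cdot)$ is $L$-Lipschitz. A grid of mesh $h$ that contains the endpoints of all $W_{ik}$ changes every regret by at most $2mLh$. Theorem 1 then gives accuracy $\varepsilon$ with polynomial dependence on $L/\varepsilon$ and the lengths of the supports. ◇

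**REMARK 2.** Unless P = NP, lotteries cannot be dispensed with in nonconcave models. Take $N=1$, $\mathcal X=\{0,1\}^n$, $W_1=[-1,1]$, and $\Pi(x,w)=w\sum_jc_jx_j$ with positive integers $c_j$. Then $\gamma(x)=\max\{\sum_jc_jx_j,\sum_jc_j(1-x_j)\}$, and minimizing it solves Partition.

Additivity is needed for evaluating regret. Given a graph with edge set $\mathcal E$, take $N=1$, $\mathcal X=\{0,1\}^2$, and let $W_1$ be the unit cube indexed by the vertices. The profit
$$x_1\sum_{jk\in\mathcal E}(w_j+w_k)+2x_2\sum_{jk\in\mathcal E}(w_jw_k-1)$$
is jointly supermodular, and the regret of $(0,1)$ is $2|\mathcal E|$ plus the size of a maximum cut. ◇

**REMARK 3.** The radius need only grow slowly with the dimension. Suppose that the samples are independent, $\kappa_k=1$, and each true marginal has density at least $f_0>0$ on the interval $\mathcal W_k$. Take $\theta=f_0^{-1}\sqrt{\log(2m/\zeta)/(2N)}$. By Massart's (1990) inequality and a union bound, all empirical quantile functions are within $\theta$ of the true ones with probability at least $1-\zeta$. Transporting each coordinate separately then gives a member of the ball with the true marginals. Under Assumption 1, $\gamma(\mu)$ therefore bounds the true regret of every lottery. ◇

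## 4. Special Cases of Minimax Regret Model

We apply Theorem 1 to a nonconcave model with continuous decisions and to a model whose decisions are policies.

### 4.1. Joint Pricing and Inventory with Multiple Products

A firm sets prices $p\in\mathcal P\subset\mathbb R^n_+$ and stocks $n$ products at unit costs $c_j$. Demand for product $j$ is $d_j(p)+\tilde v_j$. The price response $d_j(p)\ge0$ is known, and the distribution of $\tilde v\in\prod_j[0,\bar v_j]$ lies in $\mathcal F_\infty(\theta)$. Yield is deterministic. As in Petruzzi and Dada (1999), we write the stock as $d_j(p)+z_j$ with $z_j\in[0,\bar v_j]$.

Put $r(p)=\sum_j(p_j-c_j)d_j(p)$. The profit is $r(p)+\sum_j\pi_j(p_j,z_j,v_j)$. Under *lost sales*,
$$\pi_j(p_j,z_j,v_j)=p_j\min\{z_j,v_j\}-c_jz_j.\tag{3}$$
Under *emergency replenishment* at unit cost $e_j\ge c_j$,
$$\pi_j(p_j,z_j,v_j)=p_jv_j-c_jz_j-e_j(v_j-z_j)^+.\tag{4}$$

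The kink in $v_j$ moves with a continuous decision, so Assumption 2 is not immediate.

**LEMMA 4.** *For both (3) and (4), Assumption 2 holds when $B_j$ consists of $0$, $\bar v_j$, and the endpoints of $W_{1j},\dots,W_{Nj}$.*

**THEOREM 2.** *Suppose that one of the following holds.*

*(i) The set $\mathcal P$ is a lattice polytope and $d(p)=d^0-Hp$, where $H$ has nonpositive off-diagonal entries and $H+H^\top$ is positive semidefinite.*

*(ii) The set $\mathcal P$ is a product of explicitly listed finite price ladders, and $r$ is supermodular and exactly computable in polynomial time.*

*Then an $\varepsilon$-optimal lottery over prices and stocks can be computed in polynomial time, under either (3) or (4). In case (i) with (4), a single $\varepsilon$-optimal decision can be computed in polynomial time.*

The sign condition in (i) says that the products are substitutes. The lattice polytope can express price bounds, orderings, and limits on price gaps or ratios.

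### 4.2. Dynamic Capacity Adjustment

An observed market state $\sigma_t$ follows a known finite Markov chain for $t\in[T]$. Starting from a given $k_0$, the firm observes $\sigma_1,\dots,\sigma_t$ and chooses a capacity $k_t\in\{0,\dots,K\}$. It earns
$$p\min\{k_t,\tilde v_t\}-ck_t-A(k_t-k_{t-1}),$$
where $p\ge0$ and $A$ is a convex adjustment cost given as a table. Demand is drawn afresh from a distribution attached to the current market state. Each of these distributions lies in a type-∞ ball around $N$ observations.

Both the firm and the benchmark use policies adapted to the market states. This class contains an optimal policy for every known collection of demand distributions. It excludes policies that learn those distributions from realized demand during the horizon.

**COROLLARY 1.** *In the capacity model, one can compute a lottery over Markov policies that is $\varepsilon$-optimal among all lotteries over policies adapted to the market states. The running time is polynomial in $T$, $K$, the input length, and $\log(1/\varepsilon)$.*

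The policy lattice has exponentially many coordinates, but the reduction uses it only through the nominal dynamic program.

## 5. Multi-Item Newsvendor Model with Demand and Yield Randomness

Item $j\in[n]$ has price and cost $p_j>c_j>0$. With order $x_j$, yield $u_j\in[0,1]$, and demand $v_j\ge0$, its profit is
$$\pi_j(x_j,u_j,v_j)=p_j\min\{u_jx_j,v_j\}-c_ju_jx_j.$$
Orders lie in a nonempty polytope $\mathcal X$ that includes bounds $0\le l_j\le x_j\le h_j$. All supports are intervals, so sample $i$ may move within a rectangle $R_{ij}=[\underline u_{ij},\bar u_{ij}]\times[\underline v_{ij},\bar v_{ij}]$ for item $j$. Equation (1) becomes
$$\gamma(x)=\max_{y\in\mathcal X}\sum_{j\in[n]}\varphi_j(x_j,y_j),\tag{5}$$
where
$$\varphi_j(x_j,y_j)=\frac1N\sum_{i\in[N]}\max_{(u,v)\in R_{ij}}\{\pi_j(y_j,u,v)-\pi_j(x_j,u,v)\}.$$
Profit is concave in the order, so lotteries are unnecessary.

### 5.1. Tractable Constraints

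A higher yield can raise or lower the marginal value of an order, so Assumption 1 fails. We restore the lattice structure by letting nature choose a concave piece of each $\varphi_j(x_j,\cdot)$. The next lemma adapts the single-item analysis of Chen and Xie (2021, lemmas 1 and 2).

**LEMMA 5.** *For rational $x_j\ge0$, one can divide $[l_j,h_j]$ in polynomial time into $O(N)$ consecutive intervals with rational endpoints, on each of which $\varphi_j(x_j,\cdot)$ is concave. This function is $p_j$-Lipschitz and can be evaluated exactly at rational points in polynomial time.*

**THEOREM 3.** *If $\mathcal X$ is a lattice polytope, then an $\varepsilon$-optimal order vector for the multi-item model with demand and yield randomness can be computed in polynomial time.*

Lattice polytopes express precedence constraints, bounds on the ratio of two orders, and ramping limits between successive selling periods. They also express monotone or Lipschitz dependence of the order on a feature of the item. In the simplest case there is an explicit reformulation.

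**PROPOSITION 1.** *Suppose that all yields equal one and $\mathcal X=\{x\in[0,h]^n:x_j\le x_k\ \forall(j,k)\in\mathcal A\}$. Let $B$ consist of $0$, $h$, and all $\underline v_{ij},\bar v_{ij}$ in $[0,h]$. Put $\Pi_j^+(x)=\frac1N\sum_i\pi_j(x,1,\bar v_{ij})$ and $\Pi_j^-(x)=\frac1N\sum_i\pi_j(x,1,\underline v_{ij})$. The minimax regret model is equivalent to*
$$\begin{aligned}\min_{x\in\mathcal X,\ t,\ \tau}\quad&\sum_{j\in[n]}t_j\\ \text{s.t.}\quad&t_j\ge\Pi_j^e(b)-\Pi_j^e(x_j)+\sum_{k:(k,j)\in\mathcal A}\tau_{kj}(b)-\sum_{k:(j,k)\in\mathcal A}\tau_{jk}(b)&&\forall j\in[n],\ b\in B,\ e\in\{+,-\}\\&\tau_{jk}:B\to\mathbb R\text{ is nondecreasing}&&\forall(j,k)\in\mathcal A.\end{aligned}$$
*Since each $\Pi_j^e$ is concave and piecewise affine, this is a linear program of polynomial size.*

### 5.2. Intractable Constraints

A *pattern* is a vector $(a_1,\dots,a_d)$ of nonzero rationals. Given a family $\Gamma$ of patterns, a *$\Gamma$-instance* has arbitrary bounds and any number of constraints
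$$a_1x_{j_1}+\dots+a_dx_{j_d}\le b,$$
with a pattern from $\Gamma$, distinct items $j_1,\dots,j_d$, and a rational $b$.

**THEOREM 4.** *Fix a family $\Gamma$ of patterns.*

*(i) If no pattern has two entries of the same sign, then an $\varepsilon$-optimal order vector for any $\Gamma$-instance can be computed in polynomial time.*

*(ii) Otherwise, computing a $\frac18$-optimal order vector for $\Gamma$-instances is NP-hard, even if all yields equal one and all data are polynomially bounded.*

The nominal problem is a linear program in both cases. Part (ii) concerns finding a decision, so it applies even to algorithms that never evaluate regret.

### 5.3. Comparison with Wasserstein Balls of Finite Order

The type-$\rho$ ball allows every coupling whose $\rho$th moment of displacement is at most $\theta^\rho$. The samples then share one transport budget, and nature's choices no longer form a lattice.

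**PROPOSITION 2.** *Fix a rational $\rho\in[1,\infty)$ and use the type-$\rho$ ball in the maximum norm. Evaluating the worst-case regret of a given order vector to inverse-polynomial accuracy is NP-hard, even if all yields equal one and the only constraints are bounds and precedence constraints.*

For the type-∞ ball, the proof of Theorem 3 evaluates regret under these constraints in polynomial time.

## 6. Hurwicz Criterion Model

When a nonconcave model requires a single decision, one nominal solve gives a guarantee. Let $\mathbb P^+$ and $\mathbb P^-$ move every sample to the largest and smallest point of $W_i$, respectively.

**PROPOSITION 3.** *Let $\mathcal X$ be a lattice and let $\Pi$ be supermodular on $\mathcal X\times\mathcal W$. If $x_{\rm H}$ maximizes $\mathbb E_{\mathbb P^+}[\Pi(x,\tilde w)]+\mathbb E_{\mathbb P^-}[\Pi(x,\tilde w)]$, then $\gamma(x_{\rm H})\le2\gamma^*$. The factor two cannot be improved. If $\Pi$ is also nondecreasing in $w$, these maximizers are exactly the Hurwicz decisions for $\lambda=1/2$.*

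The proposition applies to the lost-sales pricing model (3). It is a nonlinear counterpart of the midpoint guarantee of Kasperski and Zieliński (2006), which Mastin et al. (2015) relate to the randomized optimum.

## 7. Conclusion

For supermodular models with additive uncertainty and finitely many relevant parameter values, minimax regret over a type-∞ ball needs only polynomially many nominal solves. This yields algorithms for multi-product pricing and inventory and for a class of dynamic capacity policies. For the multi-item model with random yield, lattice inequalities are exactly the tractable constraint patterns unless P = NP.

Apart from Proposition 1, our exact algorithms rely on the ellipsoid method, and we have not studied their practical speed. We leave open the complexity of the best single decision in the lost-sales pricing model, the combination of pricing with random yield, and dynamic policies that learn from realized demand.

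## Appendix A. Proofs

We use three known facts.

**(F1) Partial maximization** (Topkis 1978). If $F$ is bounded and supermodular on a product of lattices $\mathcal Y\times\mathcal S$, then $s\mapsto\sup_yF(y,s)$ is supermodular.

**(F2) Convex minimization from values** (Grötschel et al. 1988, section 4.3). Let $f$ be convex on an explicitly given nonempty rational polytope, with absolute value and Lipschitz constant at most $L\ge1$. Suppose that $f$ can be evaluated to any accuracy at rational points of the polytope. Then a rational feasible point within $\eta$ of the minimum can be found in oracle time polynomial in the encoding length and $\log(L/\eta)$. This is the reduction of weak optimization to weak membership, applied to a truncated epigraph in the affine hull of the polytope and followed by projection onto the polytope.

**(F3) The Lovász extension** (Lovász 1983; see Bach 2019 for chains). Let $f$ be supermodular on $\prod_k\{0,\dots,K_k\}$, and let $Z=\{z:1\ge z_{k1}\ge\dots\ge z_{kK_k}\ge0\ \forall k\}$. Put $s_k(z,t)=|\{\ell:z_{k\ell}\ge t\}|$. Then $\hat f(z)=\int_0^1f(s(z,t))\,dt$ is concave on $Z$, and $\max\hat f=\max f$.

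As usual, oracle time may also depend polynomially on the length of the oracle's answers.

*Proof of Lemma 1.* We have
$$\langle a(y),\beta(s)\rangle=\pi_0(y)+\frac1N\sum_{i\in[N]}\sum_{k\in[m]}\pi_k(y,s_{ik}).$$
This is supermodular on $\mathcal X\times\mathcal S$, so $V$ is supermodular by (F1). Up to a constant, $\langle\alpha,\beta(s)\rangle$ equals $\frac1N\sum_{i,k}\alpha_{k,s_{ik}}$. Each summand depends on one coordinate of $s$, so this function is modular. Hence $f_\alpha$ is supermodular.

By (1) and Assumption 2, $\gamma(\mu)=\sup_y\max_s\langle a(y)-a(\mu),\beta(s)\rangle$. Exchanging the two maximizations proves the second claim. □

*Proof of Lemma 2.* The value $\hat f(z)$ in (F3) is an explicit convex combination of at most $D+1$ values of $f$. It can therefore be evaluated as accurately as $f$. The points $s(z,t)$ and $s(z',t)$ differ only on a set of $t$ of measure at most $\|z-z'\|_1$, so $\hat f$ is $2G$-Lipschitz in that norm.

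By (F2), find $z$ with $\hat f(z)\ge\max f-\eta/2$. One of the at most $D+1$ points $s(z,t)$ has value at least $\hat f(z)$. Evaluate all of them within $\eta/4$ and return one with the largest estimate. □

*Proof of Lemma 3.* After eliminating equations, we may assume that $Q$ has full dimension $D\ge1$. Run the central-cut ellipsoid method, with rounding as in Grötschel et al. (1988, section 3.2), from a ball containing $Q$. At a center outside $Q$, cut with a violated inequality. At a center $q_t\in Q$, query the oracle and keep the halfspace $\langle g_t,q-q_t\rangle\le0$. If $g_t=0$, giving this query weight one proves (2).

After polynomially many steps, the ellipsoid has volume less than $(\eta/G)^D\operatorname{vol}(Q)$. It contains
$$Q'=\{q\in Q:\langle g_t,q-q_t\rangle\le0\ \ \forall t\}.$$
In particular, at least one query has been made. Suppose that some $q^\circ\in Q$ satisfied $\langle g_t,q_t-q^\circ\rangle>\eta$ for all $t$. Then $Q'$ would contain $q^\circ+(\eta/G)(Q-q^\circ)$, contrary to the volume bound. Therefore
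$$\max_{q\in Q}\min_t\langle g_t,q_t-q\rangle\le\eta.$$
The dual of this linear program supplies weights satisfying (2). □

*Proof of Theorem 1.* Put $R(x,s)=V(s)-\langle a(x),\beta(s)\rangle$. Fix $x\in\mathcal X$ and $s\in\mathcal S$, and abbreviate $a=a(x)$, $b=\beta(s)$, $a_t=a(x_t)$, and $b_t=\beta(s^t)$. The choices of $s^t$ and $x_t$ give
$$V(s)-V(s^t)\le\langle\alpha_t,b-b_t\rangle+\eta,\qquad 0\le\langle a_t-a,\beta_t\rangle+\eta.$$
Using both inequalities,
$$\begin{aligned}R(x_t,s)-R(x,s^t)&=V(s)-V(s^t)-\langle a_t,b\rangle+\langle a,b_t\rangle\\&\le\langle\alpha_t,b-b_t\rangle-\langle a_t,b\rangle+\langle a,b_t\rangle+\langle a_t-a,\beta_t\rangle+2\eta\\&=\langle\beta_t-b_t,\alpha_t-a\rangle+\langle a_t-\alpha_t,\beta_t-b\rangle+2\eta\\&=\langle g_t,q_t-(a,b)\rangle+2\eta.\end{aligned}$$
Since $(a,b)\in Q$, inequality (2) yields
$$\sum_t\lambda_tR(x_t,s)\le\sum_t\lambda_tR(x,s^t)+\varepsilon.$$
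Average over $x$ under an arbitrary lottery $\mu'$. By Lemma 1, the right side is then at most $\gamma(\mu')+\varepsilon$, and the maximum of the left side over $s$ is $\gamma(\mu)$. Hence $\gamma(\mu)\le\gamma^*+\varepsilon$.

Lemma 3 applies with $G=8(m+1)M$. Each query needs one nominal solve and one use of Lemma 2. In that use, the total chain length is at most $N|E|$, we have $|f_{\alpha_t}|\le2(m+1)M$, and each evaluation is one nominal solve. This proves the running time. The last assertion is Jensen's inequality. □

*Proof of Lemma 4.* Fix a lottery $\mu$ and the benchmark prices $p'$. The remaining maximization in (1) separates by product. For product $j$, let $\ell(v)=\mathbb E_\mu[\pi_j(p_j,z_j,v)]$, which is concave in $v$. For a benchmark stock level $z'$, put
$$\Lambda(z',v)=\pi_j(p'_j,z',v)-\ell(v).$$
This is convex in $v$ on each side of $z'$. Its maximum over $W_{ij}$ is therefore attained at an endpoint of $W_{ij}$ or, if $z'\in W_{ij}$, at $v=z'$.

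Let $z'$ range over a closed interval $I$ between consecutive points of $B_j$. Either $I\subseteq W_{ij}$, or the two intervals share at most an endpoint of $W_{ij}$. On $I$, the function $\max_{v\in W_{ij}}\Lambda(z',v)$ is thus the maximum of the two endpoint values and, in the first case, of $\Lambda(z',z')$.

The endpoint values are affine in $z'$ on $I$, and $\Lambda(z',z')=(p'_j-c_j)z'-\ell(z')$ is convex. The average of these maxima over $i$ is convex on $I$, so it is largest at an endpoint. We may therefore take $z'\in B_j$, and then every maximizing $v$ can be taken in $B_j$ as well. □

*Proof of Theorem 2.* The set $\mathcal X=\mathcal P\times\prod_j[0,\bar v_j]$ is a lattice. In case (i), the Hessian of $r$ is $-(H+H^\top)$, so $r$ is concave and supermodular. Both (3) and (4) have increasing differences in every pair of their three arguments when $p_j\ge0$. Hence Assumption 1 holds with $\pi_0=r$, and Lemma 4 gives Assumption 2 with $|B_j|\le2N+2$.

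It remains to construct the nominal solver. For marginals supported on the sets $B_j$, expected profit is affine in $z_j$ between consecutive points of $B_j$. We may thus restrict $z$ to $\prod_jB_j$. In case (ii), Lemma 2 now applies directly to $(p,z)$.

In case (i), let $F(z)$ be the maximum expected profit over $p\in\mathcal P$. It is supermodular by (F1). Each value of $F$ is a concave quadratic maximization, which (F2) solves to any accuracy. Lemma 2 gives a near-optimal $z$, and one more application of (F2) gives the prices.

Theorem 1 now applies. In case (i) with (4), $\mathcal X$ is convex and profit is concave in $(p,z)$, so the mean of the lottery is $\varepsilon$-optimal. □

*Proof of Corollary 1.* A policy $x$ assigns a capacity to every history of market states, and policies form a lattice under the pointwise order. With expectations taken over the chain, define
$$\pi_0(x)=-\mathbb E\sum_{t\in[T]}\{ck_t+A(k_t-k_{t-1})\},\qquad\pi_\sigma(x,v)=\mathbb E\sum_{t\in[T]}\mathbf 1\{\sigma_t=\sigma\}\,p\min\{k_t,v\}.$$
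Expected profit is $\pi_0(x)+\sum_\sigma\mathbb E[\pi_\sigma(x,\tilde v_\sigma)]$, where $\tilde v_\sigma$ has the demand distribution of state $\sigma$. Only marginals matter, so the separate balls are equivalent to one maximum-norm ball.

The functions $\min\{k,v\}$ and $-A(k-k')$ are supermodular, which gives Assumption 1. Each $\pi_\sigma(x,\cdot)$ is piecewise affine with breakpoints in $\{0,\dots,K\}$, which gives Assumption 2. Backward recursion on $(t,\sigma_t,k_{t-1})$ returns a nominally optimal Markov policy, and forward recursion computes its profit table exactly. Apply Theorem 1. □

*Proof of Lemma 5.* Fix one item and one sample, and drop their indices. Put
$$\Lambda(y,u,v)=p\,[\min\{uy,v\}-\min\{ux,v\}]-cu(y-x).$$

Suppose that $y\ge x$. Then $\Lambda$ is nondecreasing in $v$, so take $v=\bar v$. It is nondecreasing in $u$ while $uy\le\bar v$ and nonincreasing afterwards. For $y>0$, the projection of $\bar v/y$ onto $[\underline u,\bar u]$ is therefore optimal. The resulting value is affine in $y$ where $\bar uy\le\bar v$ and where $\underline uy\ge\bar v$. Between these ranges it equals $(p-c)\bar v(1-x/y)$, which is concave.

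Suppose that $y\le x$. Then $\Lambda$ is nonincreasing in $v$, so take $v=\underline v$. It is nonincreasing in $u$ while $ux\le\underline v$ and nondecreasing afterwards, so $u\in\{\underline u,\bar u\}$ is optimal. The value is the maximum of two piecewise affine functions of $y$ with at most two pieces each.

Each sample thus contributes a bounded number of computable rational breakpoints. Their union gives the partition, and the formulas give exact evaluation. Finally, $\Lambda$ is $p$-Lipschitz in $y$ because $0\le u\le1$, and maxima and averages preserve this property. □

*Proof of Theorem 3.* The function $\gamma$ is convex on $\mathcal X$ and $(\max_jp_j)$-Lipschitz in the $\ell_1$ norm. By (F2), it suffices to evaluate $\gamma(x)$ at rational $x\in\mathcal X$ to any accuracy in polynomial time.

Let $I_{j0},\dots,I_{jK_j}$ be the intervals of Lemma 5, listed from left to right. Define
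$$\psi_j(y,s)=\max_{t\in I_{js}}\{\varphi_j(x_j,t)-p_j|y-t|\}.$$
This function has three properties.

1. It is concave in $y$, being a partial maximum of a jointly concave function.
2. By the Lipschitz bound, the maximum is attained at the point of $I_{js}$ nearest to $y$. Hence $\psi_j$ is exactly computable, and $\max_s\psi_j(y,s)=\varphi_j(x_j,y)$ for $y\in[l_j,h_j]$.
3. It is supermodular. To see this, take $s<s'$ and $y>y'$, with maximizers $t$ for $(y,s)$ and $t'$ for $(y',s')$. Then $t\le t'$, so $|y-t'|+|y'-t|\le|y-t|+|y'-t'|$. It follows that $\psi_j(y,s')+\psi_j(y',s)\ge\psi_j(y,s)+\psi_j(y',s')$.

For $s\in\prod_j\{0,\dots,K_j\}$, put
$$F(s)=\max_{y\in\mathcal X}\sum_{j\in[n]}\psi_j(y_j,s_j).$$
Property 2 and (5) give $\gamma(x)=\max_sF(s)$. Since $\mathcal X$ is a lattice, property 3 and (F1) show that $F$ is supermodular. By property 1 and (F2), each value of $F$ can be computed to any accuracy in polynomial time. Lemma 2 completes the evaluation. All bounds and Lipschitz constants used here have polynomial encoding length. □

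*Proof of Proposition 1.* The monotonicity in $v$ established in the proof of Lemma 5 gives
$$\varphi_j(x_j,y)=\max_{e\in\{+,-\}}\{\Pi_j^e(y)-\Pi_j^e(x_j)\}.$$
This is convex in $y$ between consecutive points of $B$. On the intersection of $\mathcal X$ with a cell of the grid $B^n$, the objective in (5) is therefore largest at a vertex. The tight constraints at a vertex equate coordinates to each other or to points of $B$, so the vertex lies in $B^n$. We may thus restrict $y$ to $\mathcal X\cap B^n$.

We claim that $\gamma(x)$ is the maximum of $\sum_{j,b}\lambda_{jb}\varphi_j(x_j,b)$ over probability vectors $\lambda_j$ on $B$ that satisfy
$$\sum_{b\ge b'}(\lambda_{kb}-\lambda_{jb})\ge0\qquad\forall(j,k)\in\mathcal A,\ b'\in B.$$
Every $y\in\mathcal X\cap B^n$ gives such vectors. Conversely, applying the quantile functions of the $\lambda_j$ to one uniform random variable gives a random point of $\mathcal X\cap B^n$ with these marginals. This proves the claim.

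Attach multipliers $\nu_{jkb'}\ge0$ to the displayed constraints and put $\tau_{jk}(b)=\sum_{b'\le b}\nu_{jkb'}$. Linear programming duality gives
$$\gamma(x)=\min_\tau\sum_{j\in[n]}\max_{b\in B}\Big\{\varphi_j(x_j,b)+\sum_{k:(k,j)\in\mathcal A}\tau_{kj}(b)-\sum_{k:(j,k)\in\mathcal A}\tau_{jk}(b)\Big\}.$$
Additive constants in $\tau_{jk}$ cancel, so the minimum may be taken over all nondecreasing functions. Minimizing over $x$ gives the stated program. □

*Proof of Theorem 4.* Part (i) is Theorem 3. For part (ii), we compute the independence number $\iota$ of a graph on $[n]$ from a $\frac18$-optimal order vector. The answer is read from one auxiliary coordinate, a device also used by Kasperski and Zieliński (2026). We proceed in four steps.

*Step 1: the constraints.* Choose a pattern with two entries $\sigma a$ and $\sigma a'$, where $\sigma\in\{-1,1\}$ and $a\ge a'>0$. Fill its other positions with dummy items fixed at zero. Write the actual orders and demands of the remaining items as $3+\sigma x_j$ and $3+\sigma v_j$. In these coordinates we can impose any inequality $ax_j+a'x_k\le b$.

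Use items $0,1,\dots,n$ with $x_j\in[-1,1]$ and impose
$$ax_j+a'x_k\le a-a'\ \ \text{ for every edge }jk\text{ with }j<k,\qquad ax_0+a'x_j\le a\ \ \text{ for every }j\in[n].\tag{6}$$
Define the polynomially bounded integers
$$K=\lceil a/a'\rceil,\quad W=2nK,\quad C=(K-1)n+W,\quad J=4(K+1)(C+n+1),\quad N=K+1+2J.$$

*Step 2: the samples.* Let $\theta=1$, use the unscaled norm, and let actual demands have support $[0,6]$. An item with price $2c$ and cost $c$ has profit $-c|x-v|$, up to a term that does not depend on the order. For $x,y\in[-1,1]$, the difference $|x-v|-|y-v|$ is monotone in $v$, and its maximum over $|v-\hat v|\le1$ is as follows.

- A sample $\hat v=0$ contributes $|x-y|$.
- A sample $\hat v=2$ contributes $y-x$.
- Two samples $\hat v=1$ and $\hat v=-1$ together contribute $|x-y|+|x|-|y|$.

Give item $0$ cost $W$, price $2W$, and $N$ samples at $0$. Give each item $j\in[n]$ cost $N$, price $2N$, $K$ samples at $0$, one at $2$, and $J$ at each of $\pm1$. Then $\varphi_0(x,y)=W|x-y|$ and
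$$\varphi_j(x,y)=K|x-y|+(y-x)+J\,(|x-y|+|x|-|y|),\qquad j\in[n].\tag{7}$$

*Step 3: the regret of $(x_0,\mathbf 0)$.* This vector is feasible for every $x_0\in[-1,1]$. Write $\varphi_j(0,y)=K-1+g(y)$, where $g(y)=K|y|+y-K+1$, and put $\tau=(a-a')/(a+a')$. The function $g$ is convex, with
$$g(-1)=0,\qquad g(0)\le0,\qquad g(\tau)=2-(K+1)(1-\tau)\le0,\qquad g(1)=2.$$
Hence $g\le0$ on $[-1,\tau]$ and $g(y)\le2y^+$ on $[-1,1]$.

Let $y$ be feasible. By (6), the vertices with $y_j>\tau$ form an independent set, and $y_j\le K(1-y_0)$ for all $j\in[n]$. Therefore
$$\sum_{j\in[n]}g(y_j)\le\min\{2\iota,\ W(1-y_0)\}.$$
It follows that $W|x_0-y_0|+\sum_jg(y_j)$ is at most $W(1+x_0)+2\iota$ if $y_0\le x_0$, and at most $W(1-x_0)$ if $y_0\ge x_0$.

The first bound is attained by $y_0=-1$, with $y_j=1$ on a maximum independent set and $y_j=-1$ elsewhere. The second is attained by $y_0=1$ and $y_j=-1$ for all $j\in[n]$. Both vectors satisfy (6). Thus
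$$\gamma(x_0,\mathbf 0)=C+\iota+|Wx_0+\iota|.\tag{8}$$
In particular, $\gamma^*\le C+\iota$.

*Step 4: decoding.* Let $(x_0,\mathbf x)$ be $\frac18$-optimal. Taking $y=0$ in (7) gives $\gamma(x_0,\mathbf x)\ge2J\|\mathbf x\|_1$, so
$$\|\mathbf x\|_1\le\frac{C+n+1}{2J}=\frac1{8(K+1)}.$$
The last term of (7) is nonnegative and vanishes at $x=0$, and the other terms together are $(K+1)$-Lipschitz in $x$. Consequently,
$$\gamma(x_0,\mathbf 0)\le\gamma(x_0,\mathbf x)+\tfrac18\le C+\iota+\tfrac14.$$
By (8), $\iota$ is the integer nearest to $-Wx_0$. □

*Proof of Proposition 2.* We decide whether a graph with $n$ vertices and $N\ge2$ edges has a clique of size $r$, where $2\le r\le n$ and $k=\binom r2\le N$. Put $\lambda=1/(n+1)$ and use the unscaled norm. Choose a polynomially bounded integer $L$ with $k(1+1/L)^\rho\le k+\lambda/4$. By bisection, find a rational $\theta$ such that
$$k(L+1)^\rho\le N\theta^\rho\le(k+\lambda/2)L^\rho.\tag{9}$$

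There is one item for each vertex and one for each edge. All orders lie in $[L,L+1]$, and $x_e\le x_j$ whenever $j$ is an endpoint of $e$. A vertex item has cost $\lambda$, price $2\lambda$, and demand support $\{0\}$. An edge item has cost $N-1$, price $N$, and demand support $[0,L+1]$. There is one sample for each edge $e$, in which item $e$ has demand $0$ and all other edge items have demand $L+1$. We evaluate the regret of ordering $L$ of every item, and write the benchmark order as $L\mathbf 1+t$.

Suppose that there is a clique of size $r$. For each of its $k$ edges, raise the zero demand of that edge in its own sample to $L+1$. This is feasible by (9). Taking $t=1$ on the vertices and edges of the clique, and $t=0$ elsewhere, gives regret $k-\lambda r$.

For an upper bound, take any feasible coupling. Let $q_e$ be the probability, conditional on sample $e$, that demand for item $e$ exceeds $L$. By (9), $\sum_eq_e\le k+\lambda/2$. The unconditional probability of that event is at most $(N-1+q_e)/N$. The benchmark's expected gain is therefore at most
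$$\sum_eq_et_e-\lambda\sum_jt_j.$$
This linear function is maximized over the precedence polytope at a 0–1 point. If $e(S)$ counts the edges inside a vertex set $S$, the regret is thus at most
$$\max_S\big\{\min\{e(S),\,k+\lambda/2\}-\lambda|S|\big\}.$$

Suppose that there is no clique of size $r$. Then every $S$ has $e(S)\le k-1$ or $|S|\ge r+1$. In both cases the expression is at most $k-\lambda r-\lambda/2$. Accuracy $\lambda/5$ therefore decides whether the clique exists. □

*Proof of Proposition 3.* Let $R^+(x)$ and $R^-(x)$ be the regrets of $x$ under $\mathbb P^+$ and $\mathbb P^-$. Supermodularity gives
$$\Pi(y,w)-\Pi(x,w)\le[\Pi(x\vee y,w)-\Pi(x,w)]+[\Pi(x\wedge y,w)-\Pi(x,w)].$$
By increasing differences, the first bracket is nondecreasing in $w$ and the second is nonincreasing. Bound them at the largest and smallest points of $W_i$, respectively, and average over $i$. Equation (1) then gives $\gamma(x)\le R^+(x)+R^-(x)$.

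The decision $x_{\rm H}$ minimizes $R^++R^-$. Hence, for every lottery $\mu$,
$$\gamma(x_{\rm H})\le\mathbb E_\mu[R^+(x)+R^-(x)]\le2\gamma(\mu).$$
For tightness, take $N=1$, $\mathcal X=\{0,1\}$, $W_1=[-1,1]$, and $\Pi(x,w)=wx$. Each decision has regret $1$, while the uniform lottery has regret $1/2$.

Finally, if $\Pi$ is nondecreasing in $w$, then $\mathbb P^+$ and $\mathbb P^-$ give the best and worst expected profit of every decision. This identifies the maximizers with the Hurwicz decisions for $\lambda=1/2$. □
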